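# Beyond Gaussian Measurements: Stable Compressed Sensing with Barely More Observations than Free Values

Claude

*Autonomous unpublished manuscript*

***Abstract*—Reeves showed that a signal near a union of $N$ affine subspaces of dimension at most $d$ can be recovered stably from any number $m>d$ of Gaussian measurements. We extend this result to all i.i.d. subgaussian matrices, including random signs, provided that $\log N\le c\,m\min\{m-d,\ \log(2+m/\log n)\}$, where $n$ is the signal length. For least squares with sign matrices, this condition is necessary up to the constant. The error bound allows adversarial noise, and its order cannot be improved even for Gaussian matrices. In particular, discrete–continuous mixtures can be recovered stably from $d+O(1)$ sign measurements.**

## I. Introduction

Consider the problem of estimating a signal $x\in\mathbb R^n$ from $m<n$ noisy measurements

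$$y=Ax+w. \tag{1}$$

The signal lies in or near a finite union of affine subspaces (UAS) $\mathcal U=\bigcup_{i=1}^N\mathcal V_i$. We call $d=\max_i\dim\mathcal V_i$ the number of free values and $r=m-d$ the *surplus*. An estimate is *stable* if, with high probability, its squared error is at most a multiple of $\|w\|^2+\|x-x^*\|^2$. Here $x^*$ is a point of $\mathcal U$ nearest to $x$.

Building on [2], Reeves [1] showed that constrained least squares is stable for every $r\ge1$ when $A$ and $w$ are Gaussian. Related asymptotic results for random signals appear in [3]. The argument of [1] uses rotational invariance, so it does not cover discrete matrices.

One route to other matrices is through restricted isometries, which give stability when $m\ge C(d+\log N)$ [4], [5]. Gaussian-width conditions also transfer to other ensembles [6]. For sparse signals with $d$ proportional to $n$, however, these results need $m/d$ to stay bounded away from one.

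A second route is to apply the singular value bound of Rudelson and Vershynin [7] to each subspace. That bound concerns coordinate subspaces and has an unavoidable failure probability of order $e^{-cm}$. A union bound therefore stops at $N\approx e^{cm}$, for a small $c$. Beyond this range, Ferber, Sah, Sawhney and Zhu [8] determined when every $(1-\delta)m$ columns of a random sign matrix are independent, and Rudelson [9] bounded the probability of large corank. These results concern rank rather than stability. The recent estimates for all nearly square submatrices in [10] use bounded densities.

Our contributions are as follows.

- **Stability for every subgaussian ensemble.** Theorem 1 covers arbitrary affine subspaces and discrete matrices, with $N$ as large as $e^{cm\log m}$. A bounded surplus suffices when $\log N=O(m)$ and $\log n=o(m)$.
- **Matching converses.** Theorem 2 shows that our condition on $(m,d,n,N)$ is necessary for sign matrices, up to a constant. Theorem 3 shows that the error bound has the optimal order.

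## II. Main Result

We study the estimator of [1],

$$\hat x\in\arg\min_{u\in\mathcal U}\|y-Au\|. \tag{2}$$

All statements apply to every minimizer.

Fix $K\ge1$. A random variable $\xi$ is *$K$-standard* if $\mathbb E\xi=0$, $\mathbb E\xi^2=1$ and $\mathbb Ee^{s\xi}\le e^{K^2s^2/2}$ for all real $s$. A random matrix is $K$-standard if its entries are independent and $K$-standard and its rows are identically distributed. Standard Gaussian and random sign matrices are $1$-standard.

Throughout, $A=X/\sqrt m$. The positive constants $c,C$ depend only on $K$ and may change from line to line.

**Theorem 1** (Stability). *There is $c_0=c_0(K)>0$ with the following property. Let $X$ be $K$-standard. Fix $x\in\mathbb R^n$, $t\ge1$, and a UAS with $r=m-d\ge1$ and*

$$\log N\le c_0\,m\,\min\Big\{r,\ \log\Big(2+\frac m{\log n}\Big)\Big\}. \tag{3}$$

*(a) With probability at least $1-t^{-r/2}-Ce^{-cm}$, simultaneously for all $w\in\mathbb R^m$,*

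$$\|\hat x-x\|^2\le C\,t\,\frac{m^2}{r^2}\,N^{2/r}\big(\|w\|^2+\|x-x^*\|^2\big). \tag{4}$$

*(b) Suppose that $x$ lies in a component of dimension $d_0$, and that $w/\sigma$ is independent of $X$ with i.i.d. $K$-standard entries. With probability at least $1-2t^{-r/2}-Ce^{-cm}$,*

$$\|\hat x-x\|^2\le C\,t\log(2t)\,\frac{m(m-d_0)}{r^2}\,N^{2/r}\,m\sigma^2. \tag{5}$$

The theorem rests on the following estimate, proved in the Appendix.

**Proposition 1.** *Let $X$ be $K$-standard, let $r=m-d\ge1$, and assume (3) with $c_0$ small enough. If $W_1,\dots,W_N\subset\mathbb R^n$ are linear subspaces of dimension at most $d+1$, then for all $\epsilon>0$,*

$$\mathbb P\Big[\|Xh\|<\frac{\epsilon r}{\sqrt m}\|h\|\text{ for some }h\in\bigcup_iW_i\Big]\le N(C\epsilon)^r+Ce^{-cm}.$$

The essential point is that the last term is not multiplied by $N$.

*Proof of Theorem 1:* Choose $\epsilon$ so that $N(C\epsilon)^r=t^{-r/2}$.

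(a) Comparing $\hat x$ with $x^*$ in (2) gives

$$\|A(\hat x-x)\|\le2\|w\|+\|A(x-x^*)\|.$$

The last term is at most $C\|x-x^*\|$ except with probability $e^{-m}$. Now apply Proposition 1 to $W_i=\operatorname{span}(\mathcal V_i-x)$.

(b) The matrix $\tilde X=[X,\ w/\sigma]$ is $K$-standard, and

$$\tilde X(u-x,-\sigma\sqrt m)=\sqrt m\,(Au-y).$$

Apply Proposition 1 to the spans of $\{(u-x,-\sigma\sqrt m):u\in\mathcal V_i\}$, halving $c_0$ to allow for the extra column. Outside the exceptional event,

$$\|\hat x-x\|\le \frac m{\epsilon r}\,\|y-A\hat x\|,$$

and $A$ is injective on the component containing $x$. Hence $\|y-A\hat x\|\le\|Pw\|$, where $P$ is an orthogonal projection of rank $m-d_0$ determined by $A$.

For a fixed such $P$, Gaussian linearization gives $\mathbb E\exp(\|Pw\|^2/4K^2\sigma^2)\le2^{(m-d_0)/2}$. Thus $\|Pw\|^2\le2K^2\sigma^2(m-d_0)\log(2t)$ except with probability $t^{-(m-d_0)/2}\le t^{-r/2}$. ■

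The constant $C_{m,d,N}$ in [1, Theorem 1] is within absolute factors of $(m/r)N^{2/r}$. Its tail bound is $2e^{-r\Delta(t)/2}$, with $\Delta(t)=\log(t/\log t)+O(1)$ for large $t$. For $d_0=d$, therefore, (5) reproduces the Gaussian bound up to constants and the term $Ce^{-cm}$.

That term is needed, since two given columns of a sign matrix coincide with probability $2^{-m}$. Condition (3), which Gaussian matrices do not require, is needed as well.

**Theorem 2** (Necessity of the condition). *There is an absolute constant $C$ with the following property. Suppose that $n\ge2m$, $0\le d<m$ and*

$$\log N\ge Cm\min\{r,\ \log(2+m/\log n)\}.$$

*Let $x=0$, $w=0$ and $\delta>0$. There is a UAS with at most $N$ components, each of dimension at most $d$, such that $\|x-x^*\|\le\delta$ but $\|\hat x-x\|\ge1$ for every $X\in\{\pm1\}^{m\times n}$.*

*Proof:* It suffices to find a small union $\mathcal U_0$ that avoids the open unit ball and meets the kernel of every sign matrix. Since $Xe_1\ne0$, we can then take $\mathcal U=\mathcal U_0\cup\{\delta e_1\}$. We give one construction for each term of the minimum.

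For each $S\in\{\pm1\}^{r\times(m+1)}$, choose a $(d+1)$-dimensional subspace $W_S\subset\ker S\subset\mathbb R^{m+1}\subset\mathbb R^n$. If $S$ is the upper left block of $X$, the other $d$ rows annihilate a nonzero vector of $W_S$. So the nonempty slices $\{u\in W_S:u_j=1\}$ form a suitable $\mathcal U_0$, with at most $(m+1)2^{r(m+1)}$ components.

For the second term, put $\nu=2+m/\log n$ and $s=\lceil\nu^4\rceil$. We use the classical pigeonhole argument to find $\mathcal P\subset\mathbb Z^n$ on which no sign matrix is injective.

- If $s\le\sqrt n$, the number of binary vectors with $s$ ones is at least $n^{s/2}\ge e^{sm/2\nu}>(s+1)^m$. They have at most $(s+1)^m$ images. Let $\mathcal P$ consist of $(s+1)^m+1$ of them.
- If $s>\sqrt n$, let $\mathcal P=\{1,\dots,2m\}^{2m}$, which has fewer than $(4m^2)^m=|\mathcal P|$ images. Here $2m\le s^2$.

In both cases $\log|\mathcal P|\le Cm\log\nu$. Take $\mathcal U_0=(\mathcal P-\mathcal P)\setminus\{0\}$. ■

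**Theorem 3** (Sharpness of the error bound). *Let $X$ and $w/\sigma$ be independent and standard Gaussian. Suppose that $r\ge1$, $N\ge2$, $n\ge N(d+1)$, $t\ge1$ and $tN^{2/r}\ge C$. There is a UAS with parameters $(N,d)$ and a point $x\in\mathcal U$ such that*

$$\mathbb P\Big[\|\hat x-x\|^2\ge c\,t\,\frac{m^2}{r^2}N^{2/r}\big(\|w\|^2+m\sigma^2\big)\Big]\ge c\,t^{-r/2}.$$

*Proof:* Take $\sigma=1$, $x=0$ and $\mathcal U=\{0\}\cup\bigcup_{i=1}^{N-1}(v_i+V_i)$. The vectors $v_i$ and the $d$-dimensional linear spaces $V_i$ are all mutually orthogonal, and $\|v_i\|^2=sm$ with $s\ge m/r$. Write $Av_i=\sqrt s\,g_i$, and let $P_i$ project onto $AV_i$.

The event $m/2\le\|w\|^2\le2m$ has probability at least $c$. Condition on such a $w$. The residuals $\|P_i^\perp(w-\sqrt s\,g_i)\|$ are then independent, and $\|P_i^\perp w\|^2\le4r$ with probability at least $1/2$.

Bound the density of $P_i^\perp g_i$ from below on the $r$-dimensional ball with center $P_i^\perp w/\sqrt s$ and radius $\sqrt{m/2s}$. This shows that each residual is less than $\|w\|$ with probability at least $(c'm/rs)^{r/2}$. Choose $s=c'(m/r)tN^{2/r}$, so that this bound equals $t^{-r/2}/N$. Then (2) selects a nonzero component with probability at least $t^{-r/2}/4$.

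Now condition also on all $P_j$ and $P_j^\perp g_j$, which determine the selected index $i$. By the inverse Wishart law, the squared error is distributed as

$$sm+m\|P_i(w-\sqrt s\,g_i)\|^2/\chi^2_{r+1},$$

with an independent denominator. This stochastically dominates $sm(1+\chi_d^2/\chi_{r+1}^2)$, which exceeds $csm^2/r$ with probability at least $c$. ■

Theorem 3 also shows that the factor $m/r$ in [1, Theorem 1] can fail when the components have unequal dimensions. The examples in [1] have equal dimensions and are unaffected.

## III. Examples of the UAS Model

We apply Theorem 1 with random sign matrices to the classes considered in [1]. Table I summarizes the resulting conditions.

### A. Strict sparsity

For $k$-sparse vectors, $d=k$ and $\log N\le k\log(en/k)$. If $k$ is large and $2k\le n\le k^{1+c}$, then (3) holds when

$$m\ge k+C\log(n/k).$$

The logarithm is added to $k$, whereas restricted isometry arguments multiply the two.

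This surplus has the right order. If $k\ge2$ and $n\ge2^{r+1}k$, then some $k$ columns of any sign matrix agree up to sign on the first $r+2$ rows. They span at most $m-r-1=k-1$ dimensions, so (2) has unbounded minimizers at $y=0$.

### B. Discrete–continuous mixtures

Suppose that all but $k=\lceil\varepsilon n\rceil$ entries lie in a set of size $\ell$. Then $N\le(2\ell)^n$, with $d=k$ if the set is known and $d\le k+\ell$ otherwise. For fixed $\varepsilon,\ell$ and large $n$, a surplus of $C\varepsilon^{-1}\log(2\ell)$ suffices.

With a bounded surplus, the constant in (4) is exponential in $n$, as it is in [1]. With a surplus proportional to $n$, it is bounded. Sign matrices thus achieve distribution-free stable recovery at every sampling ratio above $\varepsilon$.

**TABLE I. Sufficient numbers of sign measurements, for large $m$**

| Signal class | Condition |
|---|---|
| $k$-sparse, $2k\le n\le k^{1+c}$ | $m\ge k+C\log(n/k)$ |
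| Mixture, known support | $m\ge k+C\varepsilon^{-1}\log(2\ell)$ |
| Mixture, unknown support | $m\ge k+\ell+C\varepsilon^{-1}\log(2\ell)$ |
| $k$-valued, $k\ge2$ fixed | $m\ge Cn\log k/\log n$ |
| Finite set | $m\log(2+m/\log n)\ge C\log N$ |

## IV. Discussion

For Gaussian measurements, the number of subspaces affects the size of the error but not the threshold for stability. For sign measurements it affects both. Theorems 1 and 2 determine this effect up to constants: each surplus measurement accommodates a further factor $e^{\Theta(m)}$ in $N$, until the second term in (3) takes over.

Our constants are not explicit, and Theorem 2 concerns least squares only. When $x\notin\mathcal U$ and all components have equal dimension, we do not know whether the factor $(m/r)^2$ on the model error can be reduced to the Gaussian value $m/r$. As in [1], we do not address computational cost.

## Appendix: Proof of Proposition 1

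We first show that no approximate kernel vector in any $W_i$ has arithmetic structure. We then reduce to vectors determined by $d$ of the rows and test them against the other $r$ rows.

Several ideas come from earlier work. The division into structured and unstructured vectors follows [7]. Counting structured vectors by randomizing them follows Tikhomirov [11]. The Fourier estimates are in the style of Halász [12]. Joint small-ball and large-deviation bounds appear in [13], and the Brascamp–Lieb inequality is applied to characteristic functions in [14]. Lemma 1(ii) adapts the Riesz product proof of Rudin's inequality [15].

### A. Preliminaries

Put $k=d+1=m-r+1$. Let $a_1,\dots,a_m$ be the rows of $X$, and let $a$ be a generic row. We may assume that $m$ is large and that every $W_i$ has dimension $k$.

We may also assume that the entries have densities. Indeed, $\sqrt{1-s^2}X+sG$ is $K$-standard for an independent standard Gaussian $G$. The event in the proposition is open, so Fatou's lemma applies as $s\to0$.

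Define

$$I=\{j:\|P_{W_i}e_j\|^2\ge1/m\text{ for some }i\},\qquad \kappa=\frac m{\log\min\{n,Nm^2\}}.$$

Then $|I|\le\min\{n,Nm^2\}=e^{m/\kappa}$. Given any constant $\kappa_0\ge2$, condition (3) with $c_0$ small and $m$ large implies

$$\kappa_0\le\kappa\le m,\qquad\log N\le2c_0m\log\kappa. \tag{6}$$

The first inequality is clear if $m/\log n\ge\kappa_0$. Otherwise $\log(Nm^2)\le c_0m\log(2+\kappa_0)+2\log m\le m/\kappa_0$. Below we choose, in order, a small $c_*\le1$, a large $\kappa_0$ and a small $c_0$.

Let $\xi,\xi'$ be independent copies of an entry of column $j$. By the Paley–Zygmund inequality and the tail bound, there are constants $M,p_0>0$ such that

$$\mathbb P\big[|\xi|,|\xi'|\le M,\ |\xi-\xi'|\ge1\big]\ge p_0.$$

Let $\zeta_j\in[1,2M]$ have the law of $|\xi-\xi'|$ given this event. For a small constant $b\in(0,1]$, set

$$\Psi(v)=b\sum_{j=1}^n\mathbb E(1-\cos\zeta_jv_j).$$

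Elementary bounds on the cosine give

$$c\sum_{j:\,|v_j|\le1/M}v_j^2\le\Psi(v)\le\|v\|^2,\qquad\Psi(v+v')\le2\Psi(v)+2\Psi(v'). \tag{7}$$

Moreover, for all $z,v\in\mathbb R^n$,

$$\big|\mathbb Ee^{\langle a,z\rangle+\mathrm i\langle a,v\rangle}\big|\le e^{C\|z\|^2-2\Psi(v)}. \tag{8}$$

We check this one coordinate at a time. If $|z_j|\le1$, the characteristic function $\varphi$ of $\xi$ under the law tilted by $e^{z_j\xi}$ satisfies

$$1-|\varphi(v_j)|^2\ge p_0e^{-2M-K^2}\,\mathbb E(1-\cos\zeta_jv_j).$$

This suffices when $4b\le p_0e^{-2M-K^2}$. If $|z_j|>1$, the $j$th term of $2\Psi$ is at most $4z_j^2$ and is absorbed into $C\|z\|^2$.

For an integer $D\ge1$, with $\theta$ ranging over integers, define

$$F_h(D)=\sum_{|\theta|<D}e^{-\Psi(\theta h)},\qquad\pi_\theta=\frac{(D-|\theta|)_+}{D^2},\qquad\Phi(s)=\sum_\theta\pi_\theta e^{\mathrm i\theta s}.$$

The weights $\pi_\theta$ sum to one. The Fejér kernel $\Phi$ is nonnegative, and $\Phi(s)\ge\cos1>1/2$ for $|s|\le1/D$. Since $e^{-\Psi}$ is the characteristic function of a compound Poisson vector $Y$,

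$$\sum_\theta\pi_\theta e^{-\Psi(\theta h+v)}=\mathbb E\big[\Phi(\langle Y,h\rangle)e^{\mathrm i\langle Y,v\rangle}\big]\le\mathbb E\,\Phi(\langle Y,h\rangle)\le\frac{F_h(D)}D. \tag{9}$$

### B. Two probability estimates

Let $W$ be a $k$-dimensional subspace and $g$ a standard Gaussian vector in $W$.

**Lemma 1.** *(i) For $v\in\mathbb R^n$, $s\in\mathbb R$ and $\lambda>0$,*

$$\mathbb Ee^{-\lambda\Psi(v+sg)}\le(1+c\lambda\min\{1,s^2\})^{-k/2}.$$

*(ii) Let $J=\lceil\log m\rceil$. Call $\theta_1,\dots,\theta_J$ dissociated if every nontrivial combination with coefficients in $\{0,\pm1\}$ has modulus at least $m^2$. For such numbers,*

$$\mathbb E\exp\Big(-\sum_l\Psi(\theta_lg/\sqrt k)\Big)\le m^{-ck}.$$

*Proof:* By Jensen's inequality we may treat the $\zeta_j\ge1$ as fixed. Put $\rho_j=\|P_We_j\|^2\le1$ and discard the coordinates with $\rho_j=0$. The unit vectors $u_j=P_We_j/\sqrt{\rho_j}$ satisfy $\sum_j\rho_ju_ju_j^\top=\mathrm{Id}_W$, and $\sum_j\rho_j=k$.

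Under this identity, the geometric Brascamp–Lieb inequality [16] states that $\int_W\prod_jf_j(\langle u,u_j\rangle)^{\rho_j}du\le\prod_j(\int f_j)^{\rho_j}$ for $f_j\ge0$. Multiplying each $f_j$ by the density of $Z\sim\mathcal N(0,1)$ gives

$$\mathbb E\prod_jf_j(g_j/\sqrt{\rho_j})^{\rho_j}\le\prod_j\big(\mathbb Ef_j(Z)\big)^{\rho_j}. \tag{10}$$

For $\omega\ne0$, the density of $\phi+\omega Z$ modulo $2\pi$ is at most $C/\min\{1,|\omega|\}$. Hence $1-\cos(\phi+\omega Z)$ stochastically dominates $c\min\{1,\omega^2\}U^2$, with $U$ uniform on $[0,1]$. For $\nu\ge0$ we have $\mathbb Ee^{-\nu U^2}\le\mathbb E(1+2\nu U^2/3)^{-3/2}=(1+2\nu/3)^{-1/2}$. Therefore

$$\mathbb Ee^{-\mu(1-\cos(\phi+\omega Z))}\le(1+c\mu\min\{1,\omega^2\})^{-1/2}. \tag{11}$$

Part (i) follows from (10) and (11) with $\mu=\lambda b/\rho_j$ and $\omega=s\zeta_j\sqrt{\rho_j}$.

For (ii), put $\omega_j=\zeta_j\sqrt{\rho_j/k}$. By (10), it suffices to show that

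$$\mathbb E\exp\Big(-\frac b{\rho_j}\sum_l\big(1-\cos(\theta_l\omega_jZ)\big)\Big)\le m^{-c}.$$

If $\rho_j\le1/m$, keep only $l=1$ and use (11).

Otherwise $\omega_j\ge1/m$. Replace $b/\rho_j$ by $b$, use $e^{b\cos s}\le\cosh b+\sinh b\cos s$, and expand the product over $l$. The constant term is $(e^{-b}\cosh b)^J$. The other terms are cosines of frequency at least $m$, with nonnegative coefficients summing to at most one. The expectation is thus at most $(e^{-b}\cosh b)^J+e^{-m^2/2}\le m^{-c}$. ■

**Lemma 2.** *Fix $T\subset[m]$, $h\in\mathbb R^n$, $R\ge1$ and an integer $D\ge1$. Put $\beta=F_h(D)/D$ and*

$$\mathcal E=\Big\{\sum_{j\in T}|\langle a_j,h\rangle|\le R|T|/D\Big\}.$$

*(i) For all $z_j\in\mathbb R^n$,*

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\,e^{\sum_{j\in T}\langle a_j,z_j\rangle}\Big]\le(CR\beta)^{|T|}e^{C\sum_j\|z_j\|^2}.$$

*(ii) There is a constant $\alpha\in(0,1]$ such that, for all unit $q\in\mathbb R^T$ and all $z\in W$, the event $\mathcal S=\{\|\sum_{j\in T}q_jP_Wa_j-z\|\le\alpha\sqrt k\}$ satisfies*

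$$\mathbb P[\mathcal S]\le e^{-\alpha^2k/2},\qquad\mathbb P[\mathcal E\cap\mathcal S]\le(CR\beta)^{|T|}De^{-\alpha^2k/2}.$$

*Proof:* Rounding each $\langle a_j,h\rangle$ toward zero to a multiple of $1/D$ gives

$$\mathbf 1_{\mathcal E}\le2^{|T|}\sum_s\prod_{j\in T}\Phi(\langle a_j,h\rangle-s_j/D). \tag{12}$$

The sum is over the at most $(CR)^{|T|}$ integer vectors with $\|s\|_1\le R|T|$. Part (i) follows by expanding $\Phi$ and using independence, (8) and (9).

For (ii), use

$$\mathbf 1_{\mathcal S}\le e^{\alpha^2k/2}\,\mathbb E_g\exp\Big(\mathrm i\Big\langle\sum_jq_ja_j-z,\ g\Big\rangle\Big).$$

By (8), the expectation of $\mathbf 1_{\mathcal S}$ times one product in (12) is at most $e^{\alpha^2k/2}\mathbb E\prod_jf_j(g)$, where

$$f_j(g)=\sum_\theta\pi_\theta e^{-2\Psi(\theta h+q_jg)}.$$

If $q_j=0$, then $f_j\le\beta$. Otherwise let $p_j=q_j^{-2}\ge1$. Apply Hölder's inequality with the weights $\pi_\theta e^{-\Psi(\theta h+q_jg)}$, whose total is at most $\beta$ by (9). This gives

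$$f_j(g)^{p_j}\le\beta^{p_j-1}\sum_\theta\pi_\theta e^{-p_j\Psi(\theta h+q_jg)}.$$

Since $\beta\ge1/D$, Lemma 1(i) yields $\mathbb Ef_j^{p_j}\le\beta^{p_j}De^{-\alpha^2k}$ for a suitable $\alpha$. As $\sum_j1/p_j=1$, Hölder's inequality now gives $\mathbb E\prod_jf_j\le\beta^{|T|}De^{-\alpha^2k}$.

Summing in (12) proves the second bound. The first is the estimate for a single product with $D=1$, where $\Phi\equiv1$ and $\beta=1$. ■

### C. Approximate kernel vectors are unstructured

Let $\Sigma$ be the set of vectors with at most $\sqrt\kappa$ nonzero entries, all in $I$. It is a union of at most $e^{m/\sqrt\kappa}$ coordinate subspaces. Let $\Lambda_i$ be the least number $\Lambda\ge1$ such that $\|Xv\|\le\Lambda\sqrt m\|v\|$ on $W_i+\Sigma$.

Taking $1/4$-nets gives, for each $i$, a deterministic family of at most $C^m$ pairs $(q,v)$ of unit vectors such that, for $\lambda\ge1$,

$$\Lambda_i>\lambda\ \Longrightarrow\ \langle q,Xv\rangle>\lambda\sqrt m/2\ \text{ for some pair}. \tag{13}$$

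In particular, $\mathbb P[\Lambda_i>\lambda]\le C^me^{-c\lambda^2m}$.

**Lemma 3.** *Let $D_*=\lfloor e^{c_*m}\rfloor$. There is an event $\mathcal G$ of probability at least $1-Ce^{-cm}$ on which, for all $i$, all integers $1\le D\le D_*$ and all unit $h\in W_i$,*

$$\|Xh\|_1\le m/D\ \Longrightarrow\ F_h(D)\le C_1\Lambda_i.$$

*Here $C_1$ depends only on $K$.*

*Proof:* **Step 1: two global bounds.** With probability at least $1-Ce^{-cm}$,

$$\max_i\Lambda_i\le\log\kappa,\qquad\|Xv\|_1\ge c_1m\|v\|\ \text{ for all }v\in\Sigma. \tag{14}$$

The first bound follows from (6) and (13). For a fixed unit $v$, the Paley–Zygmund and Chernoff inequalities give $\|Xv\|_1\ge2c_1m$ except with probability $e^{-cm}$. Take a union bound over nets of small constant mesh in the coordinate spheres of $\Sigma$. Their total size is at most $e^{Cm/\sqrt\kappa}$, which is small enough when $\kappa_0$ is large. The bound extends to $\Sigma$ on the event $\Lambda_1\le C$, which fails with probability at most $e^{-m}$.

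**Step 2: small frequencies.** Assume (14), and let $h\in W_i$ be a unit vector with $\|Xh\|_1\le m/D$. Since $F_h(D)\le2D$, we may assume that $D\ge4/c_1$.

Write $h=h'+h''$, where $h'$ keeps the entries of modulus greater than $\kappa^{-1/4}$. Since $|h_j|\le\|P_{W_i}e_j\|$, we have $h'\in\Sigma$. Hence

$$c_1m\|h'\|\le\|Xh'\|_1\le m/D+m\Lambda_i\|h''\|.$$

One of $\|h'\|,\|h''\|$ is at least $1/2$, so $\|h''\|\ge c/\Lambda_i$. Put $D_0=\lceil\kappa^{1/5}\rceil$. For $|\theta|<D_0$, (7) gives $\Psi(\theta h)\ge c\theta^2/\Lambda_i^2$. Thus $F_h(D_0)\le C\Lambda_i$.

It remains to exclude $F_h(D)>F_h(D_0)+6$. If this holds, decrease $D$ to the least such integer. This preserves $\|Xh\|_1\le m/D$. The increments of $F_h$ are at most $2$, so $h$ lies in the deterministic set

$$\mathcal H_{i,D}=\{h\in W_i:\ \|h\|=1,\ F_h(D_0)+6<F_h(D)\le C\log\kappa\}.$$

**Step 3: counting.** For $D_0<D\le D_*$, let $\mathcal N$ be a maximal $1/D$-separated subset of $\mathcal H_{i,D}$. We claim that

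$$|\mathcal N|\le(CD)^m\kappa^{-cm}. \tag{15}$$

If $k\le m/2$, this follows from $|\mathcal N|\le(3D)^k$ and $D>\kappa^{1/5}$.

Suppose that $k>m/2$, and put $\nu_\theta=\min\{\theta,\sqrt k\}$. Every $h\in\mathcal H_{i,D}$ has at least one of the following properties:

- (A) $\Psi(\theta h)\le\nu_\theta$ for some integer $\theta\in[D_0,D)$.
- (B) $\Psi(\theta h)\le c_*m$ for at least $e^{\sqrt k}$ integers $\theta\in[D_0,D)$.

Indeed, if both failed, then

$$\sum_{D_0\le\theta<D}e^{-\Psi(\theta h)}\le D_*e^{-c_*m}+e^{\sqrt k}e^{-\sqrt k}+\sum_{\theta\ge1}e^{-\theta}\le3,$$

contrary to the definition of $\mathcal H_{i,D}$. In case (B) we can greedily select $J$ dissociated integers from those listed, because each step excludes at most $2m^23^J<e^{\sqrt k}$ candidates.

Let $u=g/\sqrt k$, with $g$ standard Gaussian in $W_i$. The open balls of radius $1/(2D)$ around the points of $\mathcal N$ are disjoint. By a lower bound on the Gaussian density, each contains $u$ with probability at least $(c/D)^k$. If $u$ is in the ball around $h$, then (7) gives $\Psi(\theta u)\le2\Psi(\theta h)+1/2$ for $|\theta|<D$.

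In case (A), it follows that $\Psi(\theta u)\le3\nu_\theta$ for some $\theta\in[D_0,D)$. Markov's inequality and Lemma 1(i), with $\lambda=k/\nu_\theta$, bound the probability of this by

$$\sum_{D_0\le\theta<D}e^{3k}(1+c\nu_\theta)^{-k/2}\le C^m\kappa^{-m/20}.$$

In case (B), some dissociated tuple satisfies $\sum_l\Psi(\theta_lu)\le3c_*mJ$. By Lemma 1(ii), this has probability at most

$$D_*^Je^{3c_*mJ}m^{-ck}\le\kappa^{-c'm},$$

provided that $c_*$ is small. Dividing the sum of these two bounds by $(c/D)^k$ proves (15).

**Step 4: union bound.** Suppose that (14) holds and that some $h\in\mathcal H_{i,D}$ has $\|Xh\|_1\le m/D$. Then some $\bar h\in\mathcal N$ has $\|X\bar h\|_1\le2m(\log\kappa)/D$. For a fixed $\bar h$, Lemma 2(i) bounds the probability of this by $(C\log^2\kappa/D)^m$. Summing over $i$, $D$ and $\bar h$ gives at most

$$ND_*(C\log^2\kappa)^m\kappa^{-cm}.$$

These constants do not depend on $\kappa_0$ or $c_0$. By (6), the bound is at most $e^{-m}$ when $\kappa_0$ is large and $c_0$ is small. ■

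### D. Completion of the proof

We also require $c_*\le\alpha^2/8$. Fix $i$ and an integer $1\le D\le D_*$. Write $W=W_i$ and $\Lambda=\Lambda_i$, and let $B$ be the restriction of $X$ to $W$. We show that, for a constant $\delta>0$,

$$\mathbb P[\mathcal G,\ s_{\min}(B)\le\eta]\le(C/D)^r,\qquad\eta=\frac{\delta r}{2D\sqrt m}. \tag{16}$$

**Step 1: reduction to vertices.** Almost surely, any $k$ rows of $B$ are linearly independent. For $T\subset[m]$ with $|T|=r$, let $h_T\in W$ be a unit vector annihilated by the $k-1$ rows outside $T$, chosen as a function of those rows. Define

$$E_T=\{\|Bh_T\|_1\le r/D\},\qquad E_T(\lambda)=E_T\cap\{F_{h_T}(D)\le C_1\lambda\}.$$

We use the following fact.

> (V) If a unit $h\in W$ satisfies $\|Bh\|_1\le r/D$ and $Bh$ is supported in $T_0$, then $E_T$ holds for some $T\subset T_0$.

To prove it, maximize $\|v\|$ over the polytope $\{v\in W:\operatorname{supp}(Bv)\subset T_0,\ \|Bv\|_1\le1\}$. The maximum is at least $D/r$ and is attained at a vertex $v$.

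Suppose that fewer than $k-1$ entries of $Bv$ vanish. Then some nonzero $v'\in W$ is annihilated by the corresponding rows and by $\sum_j\operatorname{sign}(\langle a_j,v\rangle)a_j$. Both $v\pm sv'$ lie in the polytope for small $s$, a contradiction. So exactly $k-1$ entries vanish, and $v$ is a multiple of $h_T$ with $T=\operatorname{supp}(Bv)$. This proves (V).

In particular, $s_{\min}(B)\le\eta$ implies that some $E_T$ holds.

**Step 2: large norms.** Condition on the rows outside $T$ and apply Lemma 2(i). For unit $q,v$ and real $\mu$,

$$\mathbb E\big[\mathbf 1_{E_T(\lambda)}e^{\mu\langle q,Xv\rangle}\big]\le(C\lambda/D)^re^{C\mu^2}. \tag{17}$$

On $\mathcal G\cap\{\Lambda\le2\lambda\}$, the event $E_T$ implies $E_T(2\lambda)$. Thus (13), (17) and Markov's inequality give

$$\mathbb P\Big[\mathcal G,\ \bigcup_TE_T,\ \Lambda>\lambda_0\Big]\le2^m\sum_{\lambda\in\{\lambda_0,2\lambda_0,4\lambda_0,\dots\}}(C\lambda/D)^rC^me^{-c\lambda^2m}\le D^{-r}$$

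for a large constant $\lambda_0\ge1$.

It remains to bound the probability of

$$\mathcal B=\mathcal G\cap\{\Lambda\le\lambda_0,\ s_{\min}(B)\le\eta\}.$$

On $\mathcal B$, the event $E_T$ implies $E_T(\lambda_0)$, which has probability at most $(C/D)^r$. Let $c_2\le1/2$ be a small constant, fixed in Step 3. If $r\ge c_2m$, then $\binom mr\le C^r$, and a union bound proves (16).

Assume now that $r<c_2m$, so that $k\ge m/2$. Let $u$ be a unit left singular vector for $s_{\min}(B)$, and put $Q=\ker B^\top\oplus\mathbb Ru$. Then $\dim Q=r$. On $\mathcal B$, every unit $q\in Q$ satisfies $\|B^\top q\|\le\eta$.

**Step 3: some unit $q\in Q$ has $\|q\|_1<\delta\sqrt m$.** Put $\tau=\alpha/(8\lambda_0)$ and $\gamma=\alpha\tau/2$. For fixed $T$ and fixed unit $q\in\mathbb R^m$, we claim that

$$\mathbb P\big[E_T(\lambda_0),\ \Lambda\le\lambda_0,\ \|B^\top q\|\le\gamma\sqrt m\big]\le(C/D)^re^{-\alpha^2m/8}. \tag{18}$$

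If $\|q_T\|\ge\tau$, condition on the rows outside $T$. Apply the second bound of Lemma 2(ii) to $q_T/\|q_T\|$, using $D\le e^{\alpha^2m/8}$.

If $\|q_T\|<\tau$, then $\|q_{T^c}\|\ge1/2$, and the event in (18) forces $\|B^\top q_{T^c}\|\le\alpha\sqrt m/4$. This inequality involves only the rows outside $T$. By the first bound of Lemma 2(ii), it has probability at most $e^{-\alpha^2m/4}$. Given those rows, $E_T(\lambda_0)$ has probability at most $(C/D)^r$. This proves (18).

A unit vector with $\|q\|_1<\delta\sqrt m$ is within $\sqrt\delta$ of its restriction to its $\lceil\delta m\rceil$ largest entries. Hence all such vectors are within $3\sqrt\delta$ of a fixed set of at most $e^{C\delta\log(1/\delta)m}$ unit vectors. Choose $\delta$ so that this number is at most $e^{\alpha^2m/16}$ and $\delta+3\lambda_0\sqrt\delta\le\gamma$. Choose $c_2$ so that $\binom mr\le e^{\alpha^2m/16}$.

On the part of $\mathcal B$ considered here, some $\bar q$ in the fixed set satisfies

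$$\|B^\top\bar q\|\le\eta+3\lambda_0\sqrt{\delta m}\le\gamma\sqrt m.$$

Summing (18) over $\bar q$ and $T$ bounds the probability of this part by $(C/D)^r$.

**Step 4: every unit $q\in Q$ has $\|q\|_1\ge\delta\sqrt m$.** Independently of $X$, draw $p=\lceil256r/\delta^2\rceil$ independent uniform indices $j_1,\dots,j_p\in[m]$. Let $T_0$ be the set they form.

Given $X$, the vectors $\sqrt m\,P_Qe_{j_l}$ have mean squared norm $r$. Symmetrization and contraction [17] therefore give

$$\mathbb E\sup_{q\in Q,\ \|q\|=1}\Big|\frac{\sqrt m}p\sum_l|q_{j_l}|-\frac{\|q\|_1}{\sqrt m}\Big|\le4\sqrt{r/p}\le\delta/4.$$

So, with conditional probability at least $1/2$,

$$\|q\|\le\frac{2\sqrt m}\delta\max_{j\in T_0}|q_j|\quad\text{for all }q\in Q.$$

In that case the Hahn–Banach theorem gives $z$ supported in $T_0$, with $\|z\|_1\le2\sqrt m/\delta$, such that $\langle z,q\rangle=\langle u,q\rangle$ for all $q\in Q$. Since $z\perp\ker B^\top$, we have $z=Bh$ for some $h\in W$. Also

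$$1=\langle Bh,u\rangle\le\eta\|h\|,\qquad\text{so}\qquad\frac{\|Bh\|_1}{\|h\|}\le\frac{2\eta\sqrt m}\delta=\frac rD.$$

By (V), $E_T(\lambda_0)$ holds for some $T\subset T_0$. As $T_0$ is independent of $X$, this part of $\mathcal B$ has probability at most $2\cdot2^p(C/D)^r\le(C'/D)^r$. This proves (16).

**Step 5: conclusion.** The proposition is trivial for $\epsilon>\delta/2$, after increasing $C$. Otherwise take $D=\min\{\lfloor\delta/(2\epsilon)\rfloor,D_*\}$, so that $\epsilon r/\sqrt m\le\eta$. Summing (16) over $i$ and adding $\mathbb P[\mathcal G^c]$ gives the bound

$$N(C\epsilon)^r+N(Ce^{-c_*m})^r+Ce^{-cm}.$$

By (3), $N\le e^{c_0mr}$. If $c_0\le c_*/2$ and $m$ is large, the middle term is at most $Ce^{-c_*m/2}$. ■
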